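# Approximation Thresholds for Pipelined Set Cover with Nonlinear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pipelined set cover, sets that together cover a universe are applied one after another, and each pays for the elements still uncovered at its turn. With linear costs, the best possible approximation ratio is 4 unless $P=NP$. Munagala, Babu, Motwani, and Widom obtained the ratio $4^{1/p}$ for the $l_p$-norm of the payments and asked about arbitrary monotone cost functions. We let each set have its own cost function and minimize the sum of the payments. Fix $0<a\le b$, and suppose that multiplying the input of a set by $\tau\ge1$ multiplies its cost by a factor between $\tau^a$ and $\tau^b$. We show that the approximation threshold is exactly

$$\rho(a,b)=\left(1+\frac1b\right)^{b+1}+\ln\frac ba+\frac1a-\frac1b .$$

That is, for every fixed $\epsilon>0$, the ratio $\rho(a,b)-\epsilon$ is impossible in polynomial time unless $P=NP$, and a deterministic polynomial-time algorithm achieves $\rho(a,b)+\epsilon$. In particular, the threshold for the $l_p$-norm with nonuniform processing costs is $(1+1/p)^{1+1/p}$. For polynomial costs with nonnegative coefficients and no constant term, the threshold is still 4 in degree two, exceeds 4 in degree three, and is $(1+o(1))\ln d$ in degree $d$. The natural greedy and local-search heuristics have worst-case ratio at least $d+1$ on these polynomials.

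## 1 Motivation

A query processor that evaluates several selections must decide in which order to run them. Each selection drops some records, and later selections are spared the work on those records. Munagala et al. [10] model correlated selections by *pipelined set cover*. A selection is identified with the set of records it drops. Its cost is the number of records it receives, which we call its *load*, times a per-record processing cost.

The cost of an operator need not be proportional to its load. Consider a query that screens a batch of payments with three operators:

1. $O_1$ compares the amount with a limit, in time linear in the load.
2. $O_2$ sorts its input by account number in order to probe an index, in time about $x\log x$ for load $x$.
3. $O_3$ runs a fraud test. Its time is linear while the batch fits in a buffer, and grows much faster once the buffer overflows.

Here $O_3$ may be the most expensive operator at the start of the pipeline and the cheapest one a little later. It can therefore pay to run an inefficient operator first, only because it brings the batch down to a size at which $O_3$ is cheap. Linear costs never have this effect, since the relative costs of the operators are the same at every load.

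Munagala et al. take a first step beyond linear costs by minimizing the $l_p$-norm of the costs paid by the sets. Their guarantees improve as $p$ grows, and they pose the approximation ratio for arbitrary monotone cost functions as an open problem. They do not fix a model for that problem. We study the model suggested by the example: each set pays a monotone function of its load, and the payments are added. We ask how far their $l_p$ guarantee can be improved, and how much of the factor 4 survives for more general functions.

## 2 Our Contribution

For linear costs, Feige, Lovász, and Tetali [6] show that greedy is a 4-approximation when processing costs are uniform, and that $4-\epsilon$ is NP-hard. Munagala et al. [10] obtain the ratio 4 for nonuniform costs. For the $l_p$-norm with integer $p$, they give the ratio $9^{1/p}$ for greedy with uniform costs and $4^{1/p}$ for local search with nonuniform costs.

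Later work extends the factor 4 to submodular coverage and other ordering problems [8, 9, 12]. It applies when set $i$ pays $c_if(x)$ for one common convex function $f$, so that relative costs again do not depend on the load. Golovin et al. [7] and Bansal et al. [1] study a different objective, the $l_p$-norm of the cover times of the *elements*, whose threshold is $(p+1)^{1+1/p}$ [1]. Barman, Fawzi, and Fermé [2] find function-dependent thresholds for coverage maximization. We know of no earlier threshold for pipelines in which relative costs vary with the load.

Throughout, the sets together cover the universe. We call $\rho$ the *threshold* of a problem if, for every fixed $\epsilon>0$, it has a polynomial-time $(\rho+\epsilon)$-approximation and, unless $P=NP$, no polynomial-time $(\rho-\epsilon)$-approximation.

### 2.1 Thresholds

Our main result is that $\rho(a,b)$ is the threshold for cost functions whose growth exponents lie between fixed constants $0<a\le b$. The lower bound needs only a small change to the model of [10]. Each set has a processing cost $c_i$ and pays $h(c_ix)$ at load $x$, for the single function $h(x)=\max(x^a,x^b)$.

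The table lists special cases and related bounds. Polynomials have nonnegative coefficients and no constant term, and all exponents are fixed.

| Costs | Best polynomial-time ratio, up to $\epsilon$, if $P\ne NP$ |
|---|---|
| $l_p$-norm, nonuniform processing costs | $(1+1/p)^{1+1/p}$ |
| Growth exponents in $[1,2]$ | $31/8+\ln2\approx4.568$ |
| Growth exponents in $[1,b]$, $b$ large | $\ln b+e+1+o(1)$ |
| Polynomials of degree at most 2 | $4$ |
| Polynomials of degree at most 3 | strictly more than $4$ |
| Polynomials of degree at most $d$, $d\ge3$ | between $\ln d-\ln\ln d-1$ and $\ln d+5$ |

For the $l_2$-norm, the ratio 2 of [10] can thus be lowered to about $1.837$ and no further. Steeper costs make the problem easier when all sets share one exponent. When linear and steep behavior are mixed, the threshold instead grows without bound.

### 2.2 Techniques

Both bounds come from one variational problem. Suppose the optimum applies a set at load $r$. An efficient algorithm cannot identify this set, and must spend some multiple of its cost on substitutes. A *profile* $Z(x)$ gives the multiple bought by the time the uncovered weight falls to $xr$. Our algorithm is analyzed through a cheap feasible profile. Our reduction realizes the Lagrangian dual of the search for such a profile.

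The reduction uses weighted copies of Feige's coverage instances [5], as do [1, 6]. Spreading a set over time by a profile is related to the kernel rounding of [1]. Cutting the solution into blocks at shifted boundaries follows Sitters [11]. Combining enumeration with concentration to meet constantly many coverage constraints follows Chekuri, Vondrák, and Zenklusen [3]. The exponent in our running time is a very large constant; the purpose of the algorithm is to show that the lower bound is exact.

### 2.3 Organization

- Section 3 defines the problem.
- Section 4 proves a lower bound for every absolutely continuous monotone cost function.
- Section 5 gives the algorithm.
- Section 6 evaluates the two bounds, and also treats costs with no growth condition.
- Section 7 gives a bad example for greedy and local search.

## 3 Preliminaries

An instance has a universe $U$ of $n$ elements with positive integer weights $w_e$ of total $W$, and sets $S_1,\ldots,S_k$ whose union is $U$. Set $S_i$ has a nondecreasing cost function $f_i:[0,\infty)\to[0,\infty)$ with $f_i(0)=0$. A *pipeline* is an ordering of the sets. The *load* $r_i$ of $S_i$ is the weight of the elements not covered by the sets before it. We minimize

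$$\sum_{i=1}^k f_i(r_i),$$

and denote the minimum by $OPT$. Algorithms access the $f_i$ through evaluation oracles. Evaluation to within a factor $1+\epsilon$ is enough for all our upper bounds, at a further loss of $1+O(\epsilon)$, so we treat it as exact.

For $0<a\le b$, let $\mathcal F_{a,b}$ consist of the cost functions that are positive on $(0,\infty)$ and satisfy $\tau^af(x)\le f(\tau x)\le\tau^bf(x)$ for all $\tau\ge1$ and $x>0$. With $h(x)=\max(x^a,x^b)$, this condition is equivalent to

$$f(\tau x)\le h(\tau)f(x)\qquad\text{for all }\tau,x>0. \tag{1}$$

The class contains $h$, and is closed under sums and under scaling of the argument or the value. Its members are monotone, locally Lipschitz on $(0,\infty)$, and continuous at 0. Hence they are absolutely continuous on bounded intervals. For example, $x\ln(1+x)$ lies in $\mathcal F_{1,2}$.

Call a cost function $f$ *regular* if it is absolutely continuous on bounded intervals and is normalized by $f(1)=1$. In the *$f$-problem*, the input gives positive rational processing costs $c_i$, and $f_i(x)=f(c_ix)$. For $f(x)=x^p$, the objective is the $p$-th power of the $l_p$ objective of [10]. We write $\ln^+x=\max(0,\ln x)$.

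## 4 Hardness of Approximation

Fix a regular function $f$. For $\lambda,x>0$ and $g\ge0$, define

$$\varphi_\lambda(x,g)=\inf_{z\ge0}\left(gz+\frac{\lambda e^{-z}}{x^2}\right),\qquad \Lambda(f)=\sup_{\lambda>0}\left(\int_0^\infty\varphi_\lambda(x,f'(x))\,dx-\lambda\right). \tag{2}$$

For $g>0$, the infimum is attained at $z=\ln^+(\lambda/(x^2g))$. We will show that no constant ratio $\alpha<\Lambda(f)$ can be achieved for the $f$-problem.

We use the following result of Feige, Lovász, and Tetali [6], which builds on [5]. For all constants $C,\delta>0$, given a set system and an integer $t$, it is NP-hard to distinguish these two cases:

- **Yes:** Some $t$ sets cover the ground set.
- **No:** For every $m\le Ct$, any $m$ sets leave at least a fraction $(1-1/t)^m-\delta/2$ of the ground set uncovered.

We take $C=\ln(2/\delta)$, so that the No bound also holds trivially for $m>Ct$. We may assume that the sets together cover the ground set. We may also assume that $t$ exceeds any given constant, since otherwise exhaustive search distinguishes the cases. For large $t$ we have $(1-1/t)^m\ge e^{-m/t}-\delta/2$ for all $m\ge0$. So in the No case, any $m$ sets leave at least a fraction $e^{-m/t}-\delta$ uncovered.

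**Parameters.** Since $\varphi_\lambda\ge0$ and $\alpha<\Lambda(f)$, there are $\lambda>0$, $M>1$, and $\zeta>0$ with

$$\int_{1/M}^M\varphi_\lambda(x,f'(x))\,dx-\lambda(1+\zeta)>\alpha. \tag{3}$$

Choose a rational $q<1$ close to 1, then a large integer $J$, and then a small rational $\delta>0$, so that

$$\frac{J\ln(1/q)+2\ln M+\delta Mq^{-J}}{J(1-q)}\le1+\zeta. \tag{4}$$

This is possible because $\ln(1/q)/(1-q)\to1$ as $q\to1$.

**Construction.** Take $J$ disjoint copies of the set system, called *layers* $0,\ldots,J-1$. Spread the weight $(1-q)q^j$ evenly over the elements of layer $j$, and give its sets the processing cost $q^{-j}$.

Multiplying all weights by a common factor and dividing all processing costs by that factor changes no payment. We can therefore make the weights integral and then split each element into elements of weight 1. The result has polynomial size, since $q$ and $J$ are constants. We analyze the instance before this scaling.

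**The Yes case.** Apply the $t$ covering sets of layer 0, then those of layer 1, and so on. Each set used in layer $j$ has load at most $q^j$ and pays at most $f(1)=1$. The remaining sets have load 0. Hence $OPT\le Jt$.

**The No case.** Consider any pipeline. For $R>0$, let $z_j(R)$ be the number of sets of layer $j$ with load greater than $R$, divided by $t$. The sets with load greater than $R$ form a prefix of the pipeline, and this prefix leaves weight at most $R$ uncovered. Applying the No bound in each layer gives $\sum_j(1-q)q^j(e^{-z_j(R)}-\delta)\le R$. Therefore

$$\sum_{j=0}^{J-1}q^je^{-z_j(R)}\le\frac{R+\delta}{1-q}. \tag{5}$$

A set of layer $j$ with load $r$ pays $f(r/q^j)=\int_0^\infty\mathbf 1[r>q^jx]\,f'(x)\,dx$. By the definition of $\varphi_\lambda$, the whole layer pays

$$t\int_0^\infty z_j(q^jx)f'(x)\,dx\ \ge\ t\int_{1/M}^M\varphi_\lambda(x,f'(x))\,dx-t\lambda\int_{1/M}^M\frac{e^{-z_j(q^jx)}}{x^2}\,dx. \tag{6}$$

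In the last integral, substitute $R=q^jx$ and enlarge the range to $[q^J/M,M]$. Summing over $j$ and using (5) and (4), we get

$$\sum_j\int_{1/M}^M\frac{e^{-z_j(q^jx)}}{x^2}\,dx\le\int_{q^J/M}^M\frac{\sum_jq^je^{-z_j(R)}}{R^2}\,dR\le\frac1{1-q}\int_{q^J/M}^M\frac{R+\delta}{R^2}\,dR\le J(1+\zeta).$$

Now sum (6) over the layers and apply (3). The pipeline costs more than $\alpha Jt$.

This calculation used the No bound only for the sets of one layer within a prefix of the pipeline. On a Yes instance, an $\alpha$-approximate pipeline costs at most $\alpha Jt$, so one of these polynomially many collections violates the No bound. On a No instance none does. We can test this in polynomial time without evaluating $f$, which completes the reduction.

**Theorem 1.** *Let $f$ be regular and let $\alpha<\Lambda(f)$ be a constant. Unless $P=NP$, the $f$-problem has no polynomial-time $\alpha$-approximation, even when all elements have weight 1.*

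## 5 Approximation Algorithm

Fix a family $\mathcal F\subseteq\mathcal F_{a,b}$. A *$\rho$-profile* for $\mathcal F$ is a nonincreasing function $Z:(0,\infty)\to[0,\infty)$ together with a number $x_0\ge1$. We require that $Z(x)=0$ for $x\ge x_0$, that $Z(x)=O(\ln(1/x))$ as $x\to0$, and that for all $f\in\mathcal F$ and $r>0$:

$$\int_0^\infty\frac{e^{-Z(x)}}{x^2}\,dx\le1, \tag{P1}$$

$$\int_0^\infty Z(R/r)f'(R)\,dR\le\rho f(r), \tag{P2}$$

$$f(x_0r)\le\rho f(r). \tag{P3}$$

Condition (P1) ensures that buying sets fractionally according to $Z$ covers weight fast enough, and (P2) bounds the cost of doing so. Expensive sets cannot safely be rounded at random. Condition (P3) lets us buy each of them outright when its profile starts. We will turn a $\rho$-profile into a $(\rho+\epsilon)$-approximation.

### 5.1 Levels and Blocks

Fix a rational $\epsilon\in(0,1]$, a rational $q\in(0,1)$ with $q^{-b}\le1+\epsilon$, and an integer $H$ to be chosen later. By (1),

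$$f_i(x/q)\le(1+\epsilon)f_i(x). \tag{7}$$

Put $L_j=Wq^j$ for $j\ge-1$. The *levels* are the indices from 0 up to the first $j$ with $L_j<1$, so there are $O(1+\log W)$ of them. An *item* is a pair $(i,j)$ with $j$ a level. It covers the elements of $S_i$, and its *price* is $f_i(L_j)$.

For an offset $\sigma\in\{0,\ldots,H-1\}$, divide the levels into *blocks* by starting a new block at 0 and at every $j\equiv\sigma\pmod H$. We choose items for the blocks in order.

Consider a block $B$ with first level $s$, and let $V$ be the set of elements not covered in earlier blocks. For a collection $X$ of items with levels in $B$, let $V_j(X)$ be the set of elements of $V$ not covered by any item of $X$ of level at most $j$. Call $X$ *valid* if

$$w(V_j(X))\le L_j\qquad\text{for all }j\in B.$$

We will choose a valid collection in every block. This ensures $w(V)\le L_{s-1}$ at the start of each block.

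The pipeline applies the sets of the chosen items in order of level, skips repetitions, and appends the unused sets. A set applied at level $j$ has load at most $L_{j-1}$, so by (7) it pays at most $1+\epsilon$ times its price. After the last level the uncovered weight is less than 1, hence 0, and the unused sets pay nothing. We try all offsets and return the cheapest pipeline. It remains to find valid collections of small total price.

### 5.2 Rounding Within a Block

Define the constants

$$\eta=\frac{(1-q)q^H}2,\qquad\theta=\frac{\epsilon\eta^2}{2H},\qquad\gamma=\frac{\epsilon\theta}H.$$

Let $y$ be a nonnegative vector indexed by the items of $B$. Its price is $\sum_vy_v\,\mathrm{price}(v)$. Let $y(e,j)$ be the sum of $y_v$ over the items $v$ of level at most $j$ that cover $e$.

A *$\beta$-plan* for $(B,V)$ consists of a collection $X_0$ of at most $1/\gamma$ items of $B$ and a vector $y$ supported on items of price at most $\gamma\beta$. It must satisfy $\mathrm{price}(X_0)+\mathrm{price}(y)\le\beta$ and

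$$\sum_{e\in V_j(X_0)}w_e\exp(-y(e,j))\le qL_j\qquad\text{for all }j\in B. \tag{8}$$

**Lemma 1.** *Suppose that $w(V)\le L_{s-1}$ and that a $\beta$-plan for $(B,V)$ exists. Then a valid collection of price at most $(1+2\epsilon)\beta$ can be found in deterministic polynomial time, without knowing $\beta$.*

*Proof.* Write $L=L_{s-1}$. Fix a function $\psi$ that is the maximum of finitely many rational affine functions and satisfies $\exp(-z)-\eta\le\psi(z)\le\exp(-z)$ for $z\ge0$.

Enumerate every collection $X_0$ of at most $1/\gamma$ items, and every value $\pi$ that is 0 or the price of an item. Call an item *cheap* if its price is at most $\pi$. For each pair $(X_0,\pi)$, do the following.

1. Find a vector $y\ge0$ of minimum price, supported on cheap items, that satisfies (8) with $\psi(z)$ in place of $\exp(-z)$. This is a linear program. Discard the pair if it is infeasible.
2. Starting from $X=X_0$, repeatedly add a cheap item that lowers some $w(V_j(X))$ by more than $\theta L$. When no such item remains, call the collection $X_1$.
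3. Form a collection $Y$ by including each item $v$ independently with probability $p_v=\min(1,y_v)$.

Step 2 adds at most $H/\theta$ items, since each of the at most $H$ quantities $w(V_j(X))$ starts at $L$ or less and never increases.

Fix $j\in B$. Let $u_j=w(V_j(X_1\cup Y))$ and $\mu_j=\mathbf E[u_j]$. In the next calculations, elements range over $V_j(X_1)$ and items have level at most $j$. Let $I_e$ indicate that no such item of $Y$ covers $e$, and let $P_e=\mathbf E[I_e]$. Since $1-p_v\le\exp(-y_v)$, we have $P_e\le\exp(-y(e,j))$. Step 1 then gives

$$\mu_j\le qL_j+\eta L.$$

For elements $e,e'$, possibly equal, let $Q$ be the product of $1-p_v$ over the items covering both. Then $P_eP_{e'}=Q\,\mathbf E[I_eI_{e'}]$, so

$$\mathrm{Cov}(I_e,I_{e'})=(1-Q)\,\mathbf E[I_eI_{e'}]\le P_e\sum_{v\text{ covers }e,e'}p_v.$$

After Step 2, every item with $p_v>0$ covers weight at most $\theta L$ of $V_j(X_1)$. Also $P_e\sum_{v\text{ covers }e}p_v\le1$, because $z\exp(-z)\le1$. Hence

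$$\mathrm{Var}(u_j)\le\theta L\sum_ew_eP_e\sum_{v\text{ covers }e}p_v\le\theta L^2.$$

Now consider

$$\Psi=\frac{\mathrm{price}(Y)}{(1+\epsilon)\,\mathrm{price}(y)}+\sum_{j\in B}\frac{(u_j-\mu_j)^2}{(\eta L)^2},$$

omitting the first term if $y=0$. We have $\mathbf E[\Psi]\le1/(1+\epsilon)+\epsilon/2\le1$. Conditional expectations of $\Psi$ can be computed exactly by summing over pairs of elements. We can therefore make the choices of Step 3 one at a time, deterministically, so that $\Psi\le1$.

For this $Y$ we have $u_j\le qL_j+2\eta L\le L_j$, because $2\eta L=(1-q)L_{s+H-1}\le(1-q)L_j$. So $X_1\cup Y$ is valid, and its price is at most

$$\mathrm{price}(X_0)+H\pi/\theta+(1+\epsilon)\,\mathrm{price}(y).$$

Return the cheapest collection found. One enumerated pair consists of the collection $X_0$ of the $\beta$-plan and the largest price $\pi\le\gamma\beta$ in the support of its vector (or 0 if the support is empty). That vector is feasible in Step 1. For this pair the price is at most $(1+\epsilon)\beta+H\gamma\beta/\theta=(1+2\epsilon)\beta$. ∎

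### 5.3 Constructing the Plans

**Lemma 2.** *Suppose that all $f_i$ lie in $\mathcal F$ and that $\mathcal F$ has a $\rho$-profile. There is a constant $K$, independent of $H$ and of the instance, with the following property. For some offset, there are numbers $\beta_B$ such that $(B,V)$ has a $\beta_B$-plan for every block $B$ and every $V\subseteq U$, and*

$$\sum_B\beta_B\le\big((1+\epsilon)\rho+K/H\big)\,OPT.$$

*Proof.* Number the sets in an optimal order, and keep only those with positive load. Their loads are $r_1\ge\cdots\ge r_m$; put $r_{m+1}=0$. For all $j\ge0$ define

$$z_{ij}=Z(L_{j+1}/r_i),$$

and put $z_{i,-1}=0$. This sequence is nondecreasing in $j$. Let $j_i$ be the first index with $z_{ij}>0$, which exists by (P1).

For a block $B$ with first level $s$, define the *share* of set $i$ as

$$\beta_{iB}=\begin{cases}0&\text{if all levels of }B\text{ are less than }j_i,\\(1+\epsilon)\rho f_i(r_i)&\text{if }j_i\in B,\\ \sum_{j\ge s}(1+z_{ij})f_i(L_j)&\text{if }j_i<s.\end{cases}$$

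Let $\beta_B=\sum_i\beta_{iB}$. Call $i$ *expensive* in $B$ if $\beta_{iB}>\gamma\beta_B$. At most $1/\gamma$ sets are expensive, and for each of them we put the item $(i,\max(s,j_i))$ in $X_0$. For every other $i\le m$, set $y_{(i,s)}=z_{is}$, and set $y_{(i,j)}=z_{ij}-z_{i,j-1}$ for the later levels $j$ of $B$. All remaining entries of $y$ are 0.

*Coverage.* Fix $j\in B$ and an element $e$ that the optimum first covers by $S_i$. If $i$ is expensive and $z_{ij}>0$, then $e\notin V_j(X_0)$. Otherwise $y(e,j)\ge z_{ij}$. In both cases $e$ contributes at most $w_e\exp(-z_{ij})$ to the left side of (8).

The elements first covered by $S_i$ have total weight $r_i-r_{i+1}$. Also $Z(L_{j+1}/r)\le z_{ij}$ for $0<r\le r_i$. So the left side of (8) is at most

$$\sum_i(r_i-r_{i+1})\exp(-z_{ij})\le\int_0^\infty\exp(-Z(L_{j+1}/r))\,dr=L_{j+1}\int_0^\infty\frac{\exp(-Z(x))}{x^2}\,dx.$$

By (P1), this is at most $L_{j+1}=qL_j$.

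*Prices.* To finish checking that $(X_0,y)$ is a $\beta_B$-plan, it suffices to prove two claims for each $i$:

- (a) Every item $(i,j)$ with $j\in B$ and $j\ge j_i$ has price at most $\beta_{iB}$.
- (b) $\sum_{j\in B}y_{(i,j)}f_i(L_j)\le\beta_{iB}$.

Both are immediate unless $j_i\in B$. In that case $L_{j_i+1}<x_0r_i$, because $z_{ij_i}>0$. By (7) and (P3), for $j\ge j_i$,

$$f_i(L_j)\le f_i(x_0r_i/q)\le(1+\epsilon)\rho f_i(r_i),$$

which is (a). For (b), note that $z_{i,s-1}=0$. Since $f_i(L_j)\to0$, exchanging nonnegative sums bounds the left side of (b) by

$$\sum_{j\ge0}(z_{ij}-z_{i,j-1})f_i(L_j)=\sum_{j\ge0}z_{ij}\int_{L_{j+1}}^{L_j}f_i'(R)\,dR\le\int_0^\infty Z(qR/r_i)f_i'(R)\,dR.$$

The inequality holds because $qR\le L_{j+1}$ on the $j$-th interval. By (P2) and (7), the last integral is at most $\rho f_i(r_i/q)\le(1+\epsilon)\rho f_i(r_i)$.

*Total of the shares.* For every offset, the shares with $j_i\in B$ add up to at most $(1+\epsilon)\rho\,OPT$. Each level $s\ge1$ starts a block for exactly one offset. So the shares of set $i$ with $j_i<s$, summed over all $H$ offsets, are at most

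$$\sum_{s>j_i}\sum_{j\ge s}(1+z_{ij})f_i(L_j)=\sum_{l\ge1}l\,(1+z_{i,j_i+l})f_i(L_{j_i+l}). \tag{9}$$

Put $\xi_l=L_{j_i+l}/r_i$, so that $\xi_l\le x_0q^{l-1}$. Since $Z$ grows only logarithmically near 0, there is a constant $K'$ with $(1+Z(q\xi))h(\xi)\le K'\xi^{a/2}$ for $0<\xi\le x_0$. By (1), the sum (9) is at most $Kf_i(r_i)$, where

$$K=K'\sum_{l\ge1}l\,(x_0q^{l-1})^{a/2}<\infty.$$

Summing over $i$ and taking the best of the $H$ offsets proves the lemma. ∎

Choose $H\ge K/\epsilon$. By Section 5.1 and the two lemmas, our pipeline costs at most $(1+\epsilon)(1+2\epsilon)\big((1+\epsilon)\rho+\epsilon\big)OPT$. Rescaling $\epsilon$ gives the guarantee.

**Theorem 2.** *Fix $0<a\le b$, a family $\mathcal F\subseteq\mathcal F_{a,b}$ that has a $\rho$-profile, and $\epsilon>0$. Pipelined set cover with cost functions in $\mathcal F$ has a deterministic polynomial-time $(\rho+\epsilon)$-approximation.*

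## 6 Evaluating the Bounds

### 6.1 Bounded Growth and the $l_p$-Norm

We now show that one function $Z$ gives both bounds for $\mathcal F_{a,b}$. Let $x_0=1+1/b$ and $\lambda=bx_0^{b+1}$. The function $x^2h'(x)$ is increasing and reaches $\lambda$ at $x_0$. Taking $h'(1)=a$, define

$$Z(x)=\ln^+\frac\lambda{x^2h'(x)}=\begin{cases}(b+1)\ln x_0+\ln(b/a)+(a+1)\ln(1/x)&0<x\le1,\\(b+1)\ln(x_0/x)&1<x\le x_0,\\0&x>x_0.\end{cases}$$

This function is nonincreasing and has logarithmic growth at 0. It satisfies (P1) with equality:

$$\int_0^\infty\frac{e^{-Z(x)}}{x^2}\,dx=\frac{h(x_0)}\lambda+\frac1{x_0}=\frac1{bx_0}+\frac1{x_0}=1. \tag{10}$$

Direct integration gives

$$\int_0^1Zh'=(b+1)\ln x_0+\ln\frac ba+1+\frac1a,\qquad\int_1^{x_0}Zh'=x_0^{b+1}-x_0-(b+1)\ln x_0.$$

Adding these, we obtain

$$\int_0^\infty Z(x)h'(x)\,dx=\rho(a,b). \tag{11}$$

For the lower bound, $Z(x)$ attains the infimum defining $\varphi_\lambda(x,h'(x))$. So (10) and (11) give $\Lambda(h)\ge\rho(a,b)+\lambda-\lambda=\rho(a,b)$.

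For the upper bound, let $f\in\mathcal F_{a,b}$ and $r>0$. For each $z\ge0$, the set $\{x:Z(x)>z\}$ is an interval with endpoints 0 and some $\xi(z)$. Exchanging integrals and using (1),

$$\int_0^\infty Z(R/r)f'(R)\,dR=\int_0^\infty f(r\xi(z))\,dz\le f(r)\int_0^\infty h(\xi(z))\,dz=f(r)\int_0^\infty Zh'.$$

With (11), this is (P2) for $\rho=\rho(a,b)$. Finally, $f(x_0r)\le x_0^bf(r)$ and $x_0^b\le x_0^{b+1}\le\rho(a,b)$, which is (P3). Theorems 1 and 2 therefore meet.

**Theorem 3.** *For fixed $0<a\le b$, the threshold of pipelined set cover with cost functions in $\mathcal F_{a,b}$ is*

$$\rho(a,b)=\left(1+\frac1b\right)^{b+1}+\ln\frac ba+\frac1a-\frac1b.$$

*The lower bound holds already for the $h$-problem with $h(x)=\max(x^a,x^b)$ and unit weights.*

The factor 4 is lost as soon as $b$ exceeds $a=1$. For $b>1$, the bounds $(1+1/b)^{b+1}\le4$ and $\ln(1+1/b)\ge1/b-1/(2b^2)$ give

$$\frac{d}{db}\rho(1,b)=\left(1+\frac1b\right)^{b+1}\left(\ln\Big(1+\frac1b\Big)-\frac1b\right)+\frac1b+\frac1{b^2}\ge\frac{b-1}{b^2}>0,$$

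while $\rho(1,1)=4$. Setting $a=b=p$ and taking $p$-th roots settles the nonuniform $l_p$ problem of [10].

**Corollary 1.** *For every fixed real $p\ge1$, the threshold for minimizing the $l_p$-norm of the costs paid by the sets, with nonuniform processing costs, is $(1+1/p)^{1+1/p}$.*

### 6.2 Polynomial Costs

Let $\mathcal P_d\subseteq\mathcal F_{1,d}$ be the family of nonzero polynomials of degree at most $d$ with nonnegative coefficients and no constant term.

**Degree two.** Take the profile for linear costs, $Z(x)=2\ln^+(2/x)$ with $x_0=2$. It satisfies (P1). For the monomial $R^p$, the integral in (P2) equals $(2^{p+1}/p)\,r^p$, which is $4r^p$ for both $p=1$ and $p=2$. Condition (P3) holds with $\rho=4$ because $2^p\le4$. Both conditions are linear in $f$, so $Z$ is a 4-profile for $\mathcal P_2$. Linear costs give the matching lower bound.

**Degree three.** Let $f=(1-\kappa)x+\kappa x^3$ with $0<\kappa\le1/2$, and take $\lambda=4$. Put $Z_\kappa(x)=\ln^+(4/(x^2f'(x)))$. This value of $z$ attains the infimum for $\varphi_4(x,f'(x))$ and is a candidate in the infimum for $\varphi_4(x,1)$. Hence

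$$\varphi_4(x,f'(x))\ge\varphi_4(x,1)+\kappa(3x^2-1)Z_\kappa(x).$$

By Section 6.1 with $a=b=1$, we have $\int_0^\infty\varphi_4(x,1)\,dx-4=4$. So

$$\Lambda(f)\ge4+\kappa\int_0^\infty(3x^2-1)Z_\kappa(x)\,dx.$$

Since $Z_\kappa(x)\le\ln^+(8/x^2)$, dominated convergence applies as $\kappa\to0$. The integral tends to $\int_0^2(3x^2-1)\,2\ln(2/x)\,dx=4/3$. Thus $\Lambda(f)>4$ for small $\kappa$.

**Degree $d\ge3$.** Let $f=(1-\kappa)x+\kappa x^d$ with $\kappa=1/\ln d$, and take $\lambda=\kappa d\ge1$. For $x\ge1$ we have $x^2f'(x)\ge\lambda$, so $\varphi_\lambda(x,f'(x))=\lambda/x^2$. This range contributes exactly $\lambda$ to the integral in (2). For $x<1$,

$$\varphi_\lambda(x,f'(x))\ge\varphi_\lambda(x,1-\kappa)=(1-\kappa)\left(1+\ln\frac\lambda{(1-\kappa)x^2}\right)\ge(1-\kappa)(1+\ln\lambda).$$

Hence $\Lambda(f)\ge(1-\kappa)(1+\ln\lambda)>\ln d-\ln\ln d-1$. In the other direction, $\rho(1,d)<\ln d+5$. Theorems 1–3 now give the following.

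**Theorem 4.** *The threshold for cost functions in $\mathcal P_2$ is 4. Unless $P=NP$, there is a constant greater than 4 that no polynomial-time algorithm achieves for $\mathcal P_3$. For fixed $d\ge3$, there is a polynomial-time $(\ln d+5)$-approximation for $\mathcal P_d$ and, unless $P=NP$, none with ratio $\ln d-\ln\ln d-1$.*

### 6.3 Unrestricted Monotone Costs

Without a growth condition, two known results determine the order of the best ratio for unit weights. The cost function $\mathbf 1[x>0]$ gives ordinary set cover, which is NP-hard to approximate within $(1-\epsilon)\ln n$ [4].

For an upper bound, use items $(i,r)$ with $1\le r\le n$ and price $f_i(r)$. For a collection $X$, let $N_r(X)$ count the elements covered by its items $(i,r')$ with $r'\ge r$. Require $N_r(X)\ge n-r+1$ for every $r$.

In any pipeline, the items $(i,r_i)$ with $r_i\ge1$ meet these requirements, and their price is the cost of the pipeline. Conversely, take a collection that meets the requirements and apply its items in decreasing order of $r$. Item $(i,r)$ then has load at most $r$, and all elements get covered, so the cost is at most the price.

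The requirements hold exactly when the monotone submodular function

$$F(X)=\sum_{r=1}^n\min\big(N_r(X),\,n-r+1\big)$$

attains its maximum $n(n+1)/2\le n^2$. For an integer-valued monotone submodular $F$ with $F(\emptyset)=0$, Wolsey's greedy algorithm [13] attains the maximum at a price within a factor $1+\ln\max F$ of the least possible.

**Proposition 1.** *With unit weights and arbitrary nondecreasing cost functions vanishing at 0, there is a polynomial-time $(1+2\ln n)$-approximation. Unless $P=NP$, there is none with ratio $(1-\epsilon)\ln n$ for a fixed $\epsilon>0$.*

## 7 Greedy and Local Search

The two heuristics of [10] extend directly to our model. At uncovered weight $R$, greedy picks the set that minimizes $f_i(R)$ divided by the weight it newly covers. Local search moves one set to another position whenever this lowers the cost. One example defeats both.

Take $n\ge2$ elements of weight 1. Include every singleton, with cost function $(x/n)^d$. Include also two copies of $U$, with cost function $(1-1/n)x$. Applying the singletons first shows that

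$$OPT\le\sum_{r=1}^n(r/n)^d\le1+\frac n{d+1}.$$

At the start, a singleton costs 1 per covered element and a copy of $U$ costs $1-1/n$. So greedy takes a copy of $U$ and pays $n-1$.

A pipeline that starts with both copies of $U$ also costs $n-1$. Moving a singleton to the front raises the cost to $1+(1-1/n)(n-1)=n-1+1/n$. Every other move leaves a copy of $U$ in front and does not change the cost. This pipeline is therefore a local optimum. Letting $n\to\infty$ gives the bound.

**Proposition 2.** *For cost functions in $\mathcal P_d$, the worst-case ratio of greedy and the worst-case ratio of a local optimum are both at least $d+1$.*

## 8 Conclusions and Future Work

We determined the approximation threshold of pipelined set cover for every fixed range $0<a\le b$ of growth exponents. This gives the exact limit to which the $4^{1/p}$ guarantee for nonuniform costs can be improved. It also shows that the factor 4 fails for convex costs arbitrarily close to linear in their growth exponent.

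We do not know the exact threshold for $\mathcal P_d$ when $d\ge3$. A natural step is to decide whether condition (P3) can be removed from Theorem 2. For unrestricted costs and unit weights, the coefficient of $\ln n$ remains open between 1 and 2. Finally, a query optimizer would need a much faster algorithm than ours. Section 7 shows that the natural greedy and local-search rules cannot fill this role when linear and steep costs are mixed.
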